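# The Exact Price of Fixing Protection Levels for Recommendations at Checkout

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recommendation-at-checkout problem of Chen, Ma, Simchi-Levi, and Xin, in which add-ons can be recommended only if the customer's primary item is in stock. They obtained a competitive ratio of $1/4-\varepsilon$ by protecting inventory in expectation, and conjectured that protection levels fixed in advance cannot reach $1/4$, even with correlated randomness. We determine the optimal ratio, against their linear programming benchmark, of algorithms that fix their levels in advance and otherwise never withhold a customer's only possible add-on. It is $3-2\sqrt2\approx0.172$, which proves the conjecture. We also find the optimal ratio of this class for every minimum inventory and every bound on add-on revenue relative to the primary price. With no revenue bound, it is exactly $1/4$ for two units per item and exceeds $1/4$ from three units on. Two further bounds apply to all online algorithms. If expected add-on revenue is at most $R\le1$ times the primary price, never recommending is worst-case optimal. If choices may depend on a customer's profile as well as her primary item, no algorithm is $0.24$-competitive.

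**Keywords:** revenue management • protection levels • online algorithms • competitive ratio

## 1. Introduction

A retailer that promotes an item at checkout may later be unable to serve a customer who comes for that item. The usual remedy is a quota: decide before the season how many units the promotion may use, and keep the rest. Chen et al. [4] proposed a more elaborate control, which limits the *expected* number of promoted sales and estimates it by repeatedly simulating the past. This paper determines how much is lost by using ordinary quotas, and identifies settings in which no control can improve or preserve the guarantees of [4].

### 1.1. Model and Main Tension

Customers arrive in an adversarial order, each requesting a primary item. If it is in stock, the customer buys it and is shown an assortment of add-ons, from which she buys at most one. Otherwise she leaves.

An add-on sale therefore needs one item to have been kept and another to be released. If each item is kept independently with probability $1/2$, this combination has probability $1/4$, before any loss from allocating online. However, the firm knows its catalog and can correlate its decisions. Chen et al. [4, Section 1.3 and endnote 2] conjectured that correlation does not suffice to reach $1/4$, while noting that it does repair their own example.

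### 1.2. Performance Metric and Main Results

As in [4], we compare with a linear program (LP) that knows the arrival sequence. Let $G(\kappa)$ be geometric on $\{0,1,\dots\}$ with mean $\kappa$. When every item has at least $b$ units, the optimal ratio of *fixed-level algorithms* (Definition 1) is

$$\Gamma_b=\max_{0\le\kappa\le b}\ \frac1b\,\mathbb E\big[\min\{G(\kappa),\,b-\kappa\}\big].$$

We have $\Gamma_1=3-2\sqrt2$, $\Gamma_2=1/4$, and $\Gamma_3\ge0.26$. Thus the conjecture is true, but only because of items with a single unit. With three or more units per item, fixed levels improve on the guarantee of [4] without simulating past customers.

Table 1 lists our results. Here $R$ bounds a customer's expected add-on revenue relative to her primary price.

**Table 1.** Comparison of competitive ratios.

| Setting | Chen et al. [4] | This paper |
|---|---|---|
| Fixed levels, any inventories | Conjectured below $1/4$ | Exactly $3-2\sqrt2$ |
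| Inventories at least $b\ge3$ | Guarantee $1/4-\varepsilon$ | Guarantee $\Gamma_b>1/4$, optimal for fixed levels |
| Finite $R$ | Guarantee $1/(1+R)$ | Exact fixed-level ratio; $1/(1+R)$ is optimal among all algorithms if $R\le1$ |
| Choices depend on profiles | Future direction | Optimal ratio is in $[1/8,\,0.24)$ |

### 1.3. Directly Related Existing Results

Besides the guarantees in Table 1, Chen et al. [4] prove an upper bound of about $0.43$ for all algorithms. The competitive analysis of protection levels for one item is due to Ball and Queyranne [2]. Golrezaei et al. [7] analyze inventory balancing for assortments, extending ideas from online $b$-matching [10]. Ma and Simchi-Levi [13] combine balancing with randomly rounded booking limits for items with several prices. In [2, 7, 10, 13], a sale never requires another item to be in stock.

Our weights are a discrete counterpart of those of Devanur and Jain [5] for concave returns. We also use sub-assortment sampling, due to Feng et al. [6] and Goyal et al. [8].

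The inner part of our main construction follows Kapralov et al. [11], who place resources with concave returns inside the triangular instance of Karp et al. [12]. The outer part is related to a theorem of Trotter and Winkler [14]: every long sequence of events contains an earlier and a later event such that the first occurs and the second fails with probability at most $1/4+o(1)$. Alon et al. [1] study the corresponding phenomenon for directed cuts.

### 1.4. New Techniques

The difficulty in the upper bound is that the algorithm sees every choice function before setting its levels. We build a layered catalog in which this knowledge is useful only through the average protection in each layer. A telescoping argument then bounds the performance of every protection vector, and hence of every joint distribution of levels.

The difficulty in the algorithm is that a random level affects both whether an item's customers are served and which other items were sold earlier. We remove this dependence by balancing *virtual* sales, which are independent of an item's rounding coin until the one customer whose service depends on that coin arrives.

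### 1.5. Outline of the Paper

Section 2 states the model and results. Sections 3 and 4 give the algorithm and its analysis, and Section 5 gives the matching upper bound. Sections 6 and 7 prove the bounds for all online algorithms.

## 2. Model Specification

Item $j\in[n]$ has $b_j$ units, a full price $r_j$, and an add-on price $r_j^{\rm disc}\in[0,r_j]$. Customer $t\in[T]$ requests item $i_t$, which is also her type. She is *served*, and buys $i_t$ at full price, exactly when it is in stock.

### 2.1. Choice Functions for Add-ons

A served customer of type $i$ may be shown any in-stock assortment $A$ from a nonempty, downward-closed family $\mathcal A_i$ of subsets of $[n]\setminus\{i\}$. She buys $j\in A$ with probability $q_{ij}(A)$, where $\sum_jq_{ij}(A)\le1$ and $q_{ij}(A)=0$ for $j\notin A$.

We retain the assumptions of [4]. Choices are *substitutable*: $q_{ij}(A)\ge q_{ij}(A')$ whenever $j\in A\subseteq A'\in\mathcal A_i$. An oracle maximizes $\sum_jw_jq_{ij}(A)$ for any nonnegative weights. By substitutability, its output may be assumed to contain no item of weight zero.

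### 2.2. Problem Definition and Main Results

The benchmark $\mathsf{OPT}$ is the value of

$$
\begin{aligned}
\max\ &\sum_j\big(r_jy_j+r_j^{\rm disc}z_j\big)\\
\text{s.t. }&y_j=\sum_{t:i_t=j}\ \sum_{A\in\mathcal A_j}y^t(A),\qquad z_j=\sum_t\sum_{A\in\mathcal A_{i_t}}q_{i_tj}(A)\,y^t(A),\\
&y_j+z_j\le b_j,\qquad \sum_Ay^t(A)\le1,\qquad y^t(A)\ge0.
\end{aligned}\tag{1}
$$

An online algorithm knows the instance but not future arrivals or $T$. It is $\gamma$-competitive on a class of instances if its expected revenue is at least $\gamma\,\mathsf{OPT}$ on each instance and each arrival sequence.

Chen et al. describe fixed protection informally. We formalize it as follows.

**Definition 1 (Fixed-Level Algorithm).** After seeing the instance and before any arrival, the algorithm draws levels $k_j\in\{0,\dots,b_j\}$ from an arbitrary joint distribution. The *quota* of $j$ is $m_j=b_j-k_j$. An item is *eligible* if it is in stock and fewer than $m_j$ of its units have been sold as add-ons. We require:

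- **(F1)** Only eligible items are recommended.
- **(F2)** Suppose a served customer has $\mathcal A_i=\{\emptyset,\{j\}\}$ and $r_j^{\rm disc}q_{ij}(\{j\})>0$. If $j$ is eligible and has not yet been requested as a primary item, then it is recommended.

Some condition like (F2) is necessary, since otherwise every algorithm qualifies with $k=0$. The choice among competing add-ons is unrestricted and may use the entire history. The class includes the coin-flipping and fixed-fraction rules discussed in [4], as well as rules that stop offering $j$ when its remaining stock falls to $k_j$.

For $b\in\mathbb N$ and $R\in(0,\infty]$, let $\mathcal C(b,R)$ be the class of instances with $b_j\ge b$ for all $j$ and

$$\sum_jr_j^{\rm disc}q_{ij}(A)\le R\,r_i\qquad\text{for all } i \text{ and } A\in\mathcal A_i.$$

For $R=\infty$ this last condition is void, and $1/R$ means $0$. Put $\theta=1/(1+1/R)$. For $x,y,\alpha\in[0,1]$, define

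$$g_b(x,y)=\frac1b\,\mathbb E\big[\min\{G(bx),\,b(1-y)\}\big],\qquad g_b(\alpha)=g_b(\alpha,\alpha).$$

**Theorem 1.** *The optimal competitive ratio of fixed-level algorithms on $\mathcal C(b,R)$ is*

$$\Gamma_b(R)=\max_{\alpha\in[0,1]}\big\{(1-\theta)\alpha+\theta\,g_b(\alpha)\big\}.$$

*It is attained with independent levels. The upper bound holds even if all inventories equal $b$ and computation is unlimited.*

**Corollary 1.** *The ratios $\Gamma_b=\Gamma_b(\infty)$ are nondecreasing in $b$, with $\Gamma_1=3-2\sqrt2$, $\Gamma_2=1/4$, and $\Gamma_3\ge0.26$. Their limit is $\max_{0<\alpha\le1}\alpha(1-e^{-(1-\alpha)/\alpha})\approx0.318$.*

**Theorem 2.** *If $R\le1$, then for every $b$, no online algorithm has a ratio above $1/(1+R)$ on $\mathcal C(b,R)$. Moreover, for finite $R$, $\Gamma_b(R)>1/(1+R)$ if and only if $R>1+1/b$.*

In the *profile model*, several customer types may share a primary item, each with its own known feasible family and substitutable choice function. The LP uses each customer's own data. We allow only sequences with at most $b_i$ requests for item $i$, because no policy can serve the later ones.

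**Theorem 3.** *In the profile model, no online algorithm has a ratio above $675/2816<0.24$. This holds for any prescribed minimum inventory, with no discounts, assortments of size at most one, and deterministic purchases.*

The following facts and Corollary 1 are proved in Appendix A. Throughout, $\Pi(\lambda)$ is Poisson with mean $\lambda$, and $\zeta$ is exponential with mean one. The mixture $\Pi(\kappa\zeta)$ has the law of $G(\kappa)$.

**Lemma 1.**

*(i) For $m\ge0$, the function $\lambda\mapsto\mathbb E\min\{\Pi(\lambda),m\}$ is nondecreasing, concave, and $1$-Lipschitz.*

*(ii) The function $g_b(x,y)$ is concave in $x$, and $\partial_xg_b$ is Lipschitz on $[0,1]^2$.*

*(iii) We have $g_b(\alpha)\le g_{b+1}(\alpha)\le\alpha$.*

### 2.3. A Motivating Example for the Construction

Suppose the items form a chain, each being the only add-on of its predecessor. Protect either all odd items or all even items, with equal probability. Each primary item is then protected, and its add-on released, with probability $1/2$ instead of $1/4$.

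Coordination can help in two other ways. The firm can protect only the primary items whose customers will be most useful, and it can release items that tend to be displayed together. Section 5 removes all three advantages. Add-ons come from all earlier layers, a typical customer type can appear in any phase, and displayed sets are random samples of the catalog.

## 3. Algorithm

Fix $\alpha\in(0,1]$ and let $\kappa_j=\alpha b_j$. Set $k_j=\lfloor\kappa_j\rfloor+\xi_j$, where the $\xi_j$ are independent Bernoulli variables chosen so that $\mathbb Ek_j=\kappa_j$.

Call a customer *active* if she is among the first $k_i$ to request her primary item $i$. By (F1), all active customers are served. Let $\tau_j$ be the time of request number $\lfloor\kappa_j\rfloor+1$ for item $j$, with $\tau_j=T+1$ if there is none. Only customer $\tau_j$ can have her activity depend on $\xi_j$.

### 3.1. Offering Add-on Assortments

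We need to remove items from an assortment without changing the purchase probabilities of the others.

**Lemma 2 (Sub-assortment Sampling [6, 8]).** *Let $A\in\mathcal A_i$ and $0\le p_j\le q_{ij}(A)$ for all $j$. One can sample $\hat A\subseteq\{j:p_j>0\}$ such that $\mathbb E\,q_{ij}(\hat A)=p_j$ for all $j$.*

**Proof.** Let $S$ be the support of $p$, and return $\emptyset$ if $S$ is empty. By substitutability, $p_j\le q_{ij}(S)$. Return $S$ with probability $\lambda=\min_{j\in S}p_j/q_{ij}(S)$. Otherwise recurse on the targets $(p_j-\lambda q_{ij}(S))/(1-\lambda)$. They lie in $[0,q_{ij}(S)]$ and have smaller support. □

### 3.2. Combined Algorithm

For integers $c\ge0$, define the constants

$$v_j(c)=\Pr[m_j>c],\qquad \beta_j(c)=\Pr[m_j>c+G(\kappa_j)],$$

where $G(\kappa_j)$ is independent of $m_j$. Both are nonincreasing in $c$. The algorithm maintains virtual sales counts $N_j$, initially zero.

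**Procedure 1** (for a served customer $t$ of type $i$; eligibility is evaluated on her arrival)

1. If she is not active, set $\hat A=\emptyset$ and go to step 4.
2. Set $w_j=r_j^{\rm disc}\beta_j(N_j)$ if $t<\tau_j$, and $w_j=0$ otherwise. Let $A^t$ be the oracle's maximizer for these weights.
3. Draw $\hat A$ by Lemma 2, with $p_j=q_{ij}(A^t)$ for eligible $j$ and $p_j=0$ otherwise.
4. If $\hat A\ne\emptyset$, show it. Otherwise show a revenue-maximizing assortment of eligible items.
5. If she bought $j$ from $\hat A$, increment $N_j$. If she is active and bought nothing from $\hat A$, increment the count of at most one ineligible item, choosing $j$ with probability $q_{ij}(A^t)/(1-\sum_{j'}p_{j'})$.

The procedure satisfies (F1) and (F2) and makes at most two oracle calls per customer. Conditional on all coins and the entire past, an active customer increments $N_j$ with probability exactly $q_{ij}(A^t)$.

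## 4. Analysis

Fix an arrival sequence. Let $a_j$ be its number of requests for $j$, and let $N^t$ be the vector of counts after time $t$.

**Lemma 3.** *If $t\le\tau_j$, then $N^{t-1}$ is independent of $\xi_j$. The expected number of add-on sales of $j$ is at least $\mathbb E\sum_{c<N_j^T}v_j(c)$.*

**Proof.** Given all coins and the past, the law of $N^t$ depends only on $N^{t-1}$ and on whether customer $t$ is active. By induction, the law of $N^{t-1}$ given the coins depends only on which of the first $t-1$ customers are active. For $t\le\tau_j$, this does not involve $\xi_j$.

The count $N_j$ increases only before $\tau_j$, when at most $k_j$ customers have requested $j$. At such times, $j$ can be ineligible only because its quota is exhausted. If it is eligible, an increment is a real sale. Hence at least $\min\{N_j^T,m_j\}$ units are sold as add-ons. Since $N_j^T=N_j^{\tau_j-1}$ is independent of $m_j$, the claim follows. □

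**Lemma 4.** *For every integer $N\ge0$,*

$$\sum_{c<N}v_j(c)=\sum_{c<N}\beta_j(c)+\kappa_j\big(\beta_j(0)-\beta_j(N)\big).$$

*Moreover, $\alpha\beta_j(0)=g_{b_j}(\alpha)$.*

**Proof.** Drop the subscript and let $\rho=\kappa/(1+\kappa)$, so that $\Pr[G(\kappa)\ge c]=\rho^c$. Memorylessness gives $\beta(c)=(1-\rho)v(c)+\rho\beta(c+1)$. Equivalently, $v(c)-\beta(c)=\kappa(\beta(c)-\beta(c+1))$, which telescopes. Next,

$$\kappa\beta(0)=\sum_{c\ge0}\rho^{c+1}v(c)=\mathbb E\min\{G(\kappa),m\}=\mathbb E\min\{G(\kappa),b-\kappa\}.$$

The last equality holds because $m$ is supported on two consecutive integers, between which $\min\{G(\kappa),\cdot\}$ is linear. □

**Proof of the guarantee in Theorem 1.** Take an optimal solution of (1). Let $\Lambda=\{j:\tau_j=T+1\}$ and $\bar\beta_j=\mathbb E\beta_j(N_j^T)$. Let $U_t$ be the maximum value for the weights in step 2, defined whether or not customer $t$ is active. By Lemma 3, $U_t$ is independent of her activity. Lemmas 3 and 4 therefore bound the expected add-on revenue from below by

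$$\sum_t\Pr[t\text{ is active}]\,\mathbb EU_t+\sum_jr_j^{\rm disc}\kappa_j\big(\beta_j(0)-\bar\beta_j\big).\tag{2}$$

The weight of $j\in\Lambda$ is always at least $r_j^{\rm disc}\beta_j(N_j^T)$. Thus every customer of type $i$ satisfies

$$\mathbb EU_t\ge u_i:=\max_{A\in\mathcal A_i}\sum_{j\in\Lambda}r_j^{\rm disc}\bar\beta_j\,q_{ij}(A).$$

The expected number of active customers of type $i$ is $\min\{a_i,\kappa_i\}\ge\alpha\min\{a_i,b_i\}\ge\alpha y_i$. Consequently, the first sum in (2) is at least

$$\alpha\sum_iy_iu_i\ge\alpha\sum_{j\in\Lambda}r_j^{\rm disc}\bar\beta_jz_j.$$

In the second sum, discard the nonnegative terms outside $\Lambda$ and use $\kappa_j\ge\alpha z_j$. The terms involving $\bar\beta_j$ cancel. By Lemmas 4 and 1(iii), the add-on revenue is at least $g_b(\alpha)\sum_{j\in\Lambda}r_j^{\rm disc}z_j$.

The expected primary revenue from $j\in\Lambda$ is $r_ja_j\ge r_jy_j$. For $j\notin\Lambda$, it is at least $r_j\kappa_j\ge\alpha(r_jy_j+r_j^{\rm disc}z_j)$. Since $g_b(\alpha)\le\alpha$, the total expected revenue is at least

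$$\alpha\sum_jr_jy_j+g_b(\alpha)\sum_jr_j^{\rm disc}z_j.$$

On $\mathcal C(b,R)$, we have $\sum_jr_j^{\rm disc}z_j\le\theta\,\mathsf{OPT}$. The ratio is therefore at least $(1-\theta)\alpha+\theta g_b(\alpha)$. Choosing the best $\alpha$ gives $\Gamma_b(R)$. □

## 5. Upper Bound on the Competitive Ratio

### 5.1. The Instance

Fix integers $L,K,H,Q\ge2$, and put $\delta=1/K$. For each *depth* $d\in\{0,\dots,(K+1)H-1\}$, let $\sigma_d=K^{(K+1)H-d}(K-1)^d$. Thus $\sigma_{d+1}=(1-\delta)\sigma_d$.

Every item has $b$ units. We build layers $1,\dots,L$ in order. Layer 1 has $\sigma_0Q$ items, whose customers have no add-ons. For $\ell\ge2$:

- An *$\ell$-block* consists of $Q^s$ items from layer $s$ for each $s<\ell$. Its size is $M_\ell=\sum_{s=1}^{\ell-1}Q^s\le Q^\ell$.
- An *$\ell$-menu of depth $d$* is a set of $\sigma_d$ disjoint $\ell$-blocks.
- Each item of layer $\ell$ carries one $\ell$-menu. All depths are carried by equally many items, as are all menus of a given depth. Every menu is carried by at least $\sigma_0Q^\ell$ items.
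- A customer requesting such an item may be shown any subset of one block of its menu. She buys each displayed item with probability $1/M_\ell$.

Items of layer $\ell$ have add-on price $Q^{-\ell}$. The add-on prices in an $\ell$-block sum to $\ell-1$, so displaying a full block earns

$$e_\ell=(\ell-1)/M_\ell\ge Q^{1-\ell}$$

in expectation. The full price in layer $\ell$ is $\max\{Q^{-\ell},e_\ell/R\}$, where $e_1=0$.

Finally, each item $i$ of layer $\ell$ has a private *trigger* item, with both prices equal to $Q^{-\ell}/R$. The only add-on for a trigger customer is $i$, which she buys with certainty. Triggers are never add-ons. This finite instance is substitutable and belongs to $\mathcal C(b,R)$.

### 5.2. The Arrival Sequences

For each $\ell\in\{2,\dots,L\}$, we define a random sequence independently of the algorithm. Write $M=M_\ell$ and $e=e_\ell$.

Choose a depth uniformly from $\{0,\dots,KH-1\}$ and a uniform $\ell$-menu $W_1$ of that depth. For $h\in[H]$, obtain $W_{h+1}$ by deleting a uniformly random $\delta$-fraction of the blocks of $W_h$.

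In phase $h\in[H]$, sample $\delta|W_h|M$ distinct items uniformly among those carrying $W_h$. For each sampled item $i$, send $b$ customers for its trigger, followed by $b$ customers for $i$.

Put $V=bM|W_1|\,e/\theta$. The LP can ignore the triggers and show each block of $W_h\setminus W_{h+1}$ to $bM$ customers of phase $h$. This uses exactly $b$ units of each item involved, and each of these customers yields at least $e+e/R=e/\theta$. Hence

$$\mathsf{OPT}\ge\big(1-(1-\delta)^H\big)V.\tag{3}$$

### 5.3. Bounding the Algorithm's Revenue

Let $X_s$ be the average of $k_j/b$ over layer $s$, and define

$$Y_\ell=\frac{X_1+\dots+X_{\ell-1}}{\ell-1},\qquad \Psi(x,y)=(1-\theta)x+\theta g_b(x,y).$$

**Lemma 5.** *On the sequence for layer $\ell$, the realized revenue $\mathsf{Rev}$ of any fixed-level algorithm satisfies*

$$\mathbb E[\mathsf{Rev}/V\mid k]\le\Psi(X_\ell,Y_\ell)+\eta,\qquad \eta=4\delta+(1-\delta)^H+4Q^{-1/3}.$$

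**Proof.** Condition on $k$ throughout, and write $x=X_\ell$ and $y=Y_\ell$.

*Step 1: Served customers.* By (F1) and (F2), the trigger customers buy exactly $m_i$ units of a sampled item $i$. Exactly $k_i$ customers of type $i$ are then served. Let $C_h$ be the number of served nontrigger customers in phase $h$.

The depth of $W_h$ is uniform on $KH$ of the $(K+1)H$ depths. Given its depth, $W_h$ is uniform by symmetry. The law of a sampled item therefore has density at most $1+\delta$ relative to the uniform law on layer $\ell$. It follows that

$$\mathbb E\left[\frac{C_h}{bM|W_1|}\right]\le\delta(1-\delta)^{h-1}(1+\delta)x.\tag{4}$$

Sales of a sampled item $i$ and its trigger earn at most

$$k_ie/R+bQ^{-\ell}(1+1/R)\le k_ie/R+be/(\theta Q).$$

At most $M|W_1|$ items are sampled, and $\theta/R=1-\theta$. By (4), these sales contribute at most $(1-\theta)x+\delta+1/Q$ to $\mathbb E[\mathsf{Rev}/V]$.

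*Step 2: Revenue from one block.* All other revenue comes from the blocks of $W_1$. Give each block an independent stream of independent uniform samples from its items. When a nonempty subset of the block is shown for the $c$th time, the customer buys the $c$th sample if it is displayed. This realizes the prescribed choice probabilities.

Let $Z_j(c)$ count the occurrences of $j$ among the first $c$ samples. After $c$ displays, the fraction of the add-on value of block $B$ that has been sold is at most

$$F_B(c)=\sum_{j\in B}\frac{r_j^{\rm disc}}{\ell-1}\cdot\frac{\min\{m_j,Z_j(c)\}}b.$$

From now on, let $B$ be a uniform block of $W_1$, chosen only for the analysis, and let $N$ be its total number of displays. Each block has value $b(\ell-1)=\theta V/|W_1|$. Block sales thus contribute at most $\theta\,\mathbb EF_B(N)$.

Let $f(\lambda)=b^{-1}\mathbb E\min\{\Pi(\lambda),b(1-y)\}$. We claim that

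$$\mathbb E\sup_{c\ge0}\big(F_B(c)-f(c/M)\big)\le3Q^{-1/3}.\tag{5}$$

The block $B$ is uniform among all $\ell$-blocks, and each earlier layer has weight $1/(\ell-1)$ in $F_B$. Jensen's inequality in $m_j$ gives

$$\bar F(c):=\mathbb EF_B(c)\le\frac1b\,\mathbb E\min\{\mathrm{Bin}(c,1/M),\,b(1-y)\}\le f(c/M)+\frac1Q.$$

The last inequality uses $M\ge Q$ and the fact that $\mathrm{Bin}(c,p)$ and $\Pi(cp)$ are within total variation distance $p$ [3].

List the items of $B$ in random order within each layer. Their quotas are samples without replacement, and their counts form an independent multinomial vector. Such vectors, and their independent unions, are negatively associated [9]: nondecreasing functions of disjoint sets of coordinates have nonpositive covariance. Therefore

$$\operatorname{Var}F_B(c)\le\frac14\sum_{s<\ell}\frac{Q^s\,Q^{-2s}}{(\ell-1)^2}\le\frac1{4Q}.$$

By bounded convergence, this also holds for the monotone limit $c=\infty$.

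Partition $[0,1]$ into $J=\lceil Q^{1/3}\rceil$ equal intervals, and group the integers $c$ by the interval containing $\bar F(c)$. If $c^*$ is the supremum of the group of $c$, monotonicity gives

$$F_B(c)-\bar F(c)\le F_B(c^*)-\bar F(c^*)+1/J.$$

The expected largest deviation over the at most $J$ points $c^*$ is at most $\sqrt{J/(4Q)}$. Since $\sqrt{J/(4Q)}+1/J+1/Q\le3Q^{-1/3}$, this proves (5).

*Step 3: The number of displays.* Let $\tau$ be the last $h\in[H+1]$ with $B\in W_h$. Then $\Pr[\tau\ge h]=(1-\delta)^{h-1}$. Let $N_h$ be the number of displays of $B$ in phase $h$. It vanishes unless $\tau\ge h$, and $\mathbb EN_h\le\mathbb E[C_h/|W_1|]$. By (4),

$$\mathbb E[N_h\mid\tau\ge h]\le bM\delta(1+\delta)x.$$

Given $\tau\ge h$, the value of $\tau$ is independent of the history through phase $h$. Summing over phases, we obtain

$$\mathbb E[N/M\mid\tau=h]\le h\delta(1+\delta)bx\qquad(h\le H).$$

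The variable $\tau'=\lceil\zeta/(-\ln(1-\delta))\rceil$ satisfies $\Pr[\tau'=h]=\delta(1-\delta)^{h-1}$ and $\delta\tau'\le\zeta+\delta$. By Lemma 1(i), Jensen's inequality, and $0\le f\le1$,

$$
\begin{aligned}
\mathbb Ef(N/M)&\le\mathbb Ef\big(\tau'\delta(1+\delta)bx\big)+(1-\delta)^H\\
&\le\mathbb Ef(bx\zeta)+3\delta+(1-\delta)^H.
\end{aligned}
$$

Finally, $\mathbb Ef(bx\zeta)=g_b(x,y)$. Combining this with (5) and Step 1 proves the lemma. □

### 5.4. Proof of Theorem 1

If $X_\ell=Y_\ell$, Lemma 5 gives the desired bound. The next lemma shows that deviations from this equality cannot help on average.

**Lemma 6 (Averaging).** *For every Lipschitz $\mu:[0,1]\to\mathbb R$, there is a constant $C_\mu$ such that, for all $L$ and all $X_1,\dots,X_L\in[0,1]$ with $Y_\ell$ defined as above,*

$$\sum_{\ell=2}^L\frac1\ell\,\mu(Y_\ell)(X_\ell-Y_\ell)\le C_\mu.$$

**Proof.** We have $Y_{\ell+1}-Y_\ell=(X_\ell-Y_\ell)/\ell$. The $\ell$th term therefore differs from $\int_{Y_\ell}^{Y_{\ell+1}}\mu$ by at most $\mathrm{Lip}(\mu)/\ell^2$. The integrals telescope, so $C_\mu=\max|\mu|+\mathrm{Lip}(\mu)$ suffices. □

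Let $\mu(y)=(\partial_x\Psi)(y,y)$, which depends only on $b$ and $R$. By Lemma 1(ii), it is Lipschitz and

$$\Psi(x,y)\le\Psi(y,y)+\mu(y)(x-y)\le\Gamma_b(R)+\mu(y)(x-y).$$

Suppose a fixed-level algorithm is $\gamma$-competitive. By (3) and Lemma 5, for every $\ell\ge2$,

$$\gamma\big(1-(1-\delta)^H\big)\le\Gamma_b(R)+\eta+\mathbb E\big[\mu(Y_\ell)(X_\ell-Y_\ell)\big].$$

The distribution of $k$ is the same for all $\ell$, because the instance is the same. Averaging with weights proportional to $1/\ell$ bounds the last term by $C_\mu/\sum_{\ell=2}^L\ell^{-1}$. Take $H=K^2$ and let $L,K,Q\to\infty$. This gives $\gamma\le\Gamma_b(R)$. □

## 6. Optimality of the No-add-on Algorithm When Add-on Revenue Is Small

Never recommending is $1/(1+R)$-competitive [4, Theorem 4]. We show that no algorithm improves on this when $R\le1$.

**Proof of Theorem 2.** Let $Q\ge2$. Take items $0,\dots,L$, each with $b$ units, and set $r_\ell=Q^\ell$ and $r_\ell^{\rm disc}=RQ^{\ell-1}$. The only add-on for type $\ell<L$ is item $\ell+1$, bought with certainty. Type $L$ has no add-on. Send $b$ customers of each type $0,\dots,L-1$, in that order.

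Let $d_\ell$ be the expected fraction of item $\ell$ sold as an add-on. If the sequence stops after type $\ell$, then $\mathsf{OPT}\ge b(1+R)Q^\ell$. The algorithm earns $bQ^\ell(1-d_\ell+Rd_{\ell+1})$ from the last group, and at most $2bQ^\ell/(Q-1)$ before it. Since $R\le1$, a $\gamma$-competitive algorithm satisfies

$$\gamma(1+R)\le1-d_\ell+d_{\ell+1}+\frac2{Q-1}.$$

Averaging over $\ell=0,\dots,L-1$ gives $\gamma(1+R)\le1+1/L+2/(Q-1)$. Now let $L,Q\to\infty$.

For the second claim, $\Gamma_b(R)>1/(1+R)$ exactly when $Rg_b(\alpha)>1-\alpha$ for some $\alpha$. We have

$$g_b(\alpha)\le(1-\alpha)\Pr[G(\alpha b)\ge1]=(1-\alpha)\frac{\alpha b}{1+\alpha b},$$

with equality when $b(1-\alpha)\le1$. Such an $\alpha$ therefore exists exactly when $Rb/(1+b)>1$. □

## 7. Upper Bound When Choices Depend on Customer Profiles

Section 4 uses the fact that all customers with the same primary item are interchangeable. With profiles, the valuable customers may be the last few. Selling even a small part of an item as add-ons can then destroy almost all of its value.

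**Proof of Theorem 3.** *Construction.* Fix the required minimum inventory $b$ and a large even integer $Q$. There are $L$ layers of $Q$ items each, numbered layer by layer. Items of layer $\ell$ have price $p_\ell$ and inventory $B_\ell=t_\ell Q^{(\ell-1)Q+1}$, with $p_\ell$ and $t_\ell$ chosen below. At most one add-on is shown, and it is always bought.

Arrivals come in stages $\ell=1,\dots,L$. Stage $\ell$ has the following three parts, except that stage 1 has only part (c).

(a) *Small waves.* For each earlier item $i=1,\dots,(\ell-1)Q$ in turn, send a wave of customers with primary item $i$. For every $j$ in layer $\ell$, it contains $t_\ell Q^i$ customers whose only add-on is $j$.

(b) *Large wave.* Choose a uniform earlier item $i^*$ as the primary item, and split layer $\ell$ uniformly into pairs. For each pair, send $B_\ell$ customers who can be shown either member. Then choose one member by a fair coin, and send $B_\ell$ customers who can be shown only that member.

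(c) *Depletion.* For every $j$ in layer $\ell$, send $B_\ell-t_\ell$ customers who request $j$ and have no add-on.

Working backward, let $t_\ell$ be $b$ plus the number of customers after stage $\ell$. No item is then requested more often than its inventory. With $T$ the total number of customers, set $p_\ell=(QT)^\ell$. All sales from layers before $\ell$ together earn at most $2p_\ell/Q$.

Call an item of layer $\ell$ *lost* once $t_\ell$ of its units have been sold as add-ons. A lost item is out of stock after part (c). Let $X_\ell$ be the fraction of layer $\ell$ that is never lost. The running mean $Y_\ell$ is then the fraction of earlier items that are not lost.

Fix $\ell\ge2$ and write $X=X_\ell$ and $Y=Y_\ell$. Let $S$ and $\Delta$ be the fractions of layer $\ell$ that become lost in parts (a) and (b), respectively. Thus $X=1-S-\Delta$. A $\gamma$-competitive algorithm must be competitive on every prefix of the sequence. All implied constants below are absolute.

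*Stopping after a small wave.* After wave $i$, we have $\mathsf{OPT}\ge t_\ell Q^{i+1}p_\ell$, since one can recommend only in that wave. Earlier layers, earlier waves of this stage, and items of layer $\ell$ that are not lost contribute an $O(1/Q)$ fraction of this amount. The wave sells nothing if $i$ is lost. Hence $\gamma\le\mathbb E[\mathbf 1\{i\text{ is not lost}\}\,S]+O(1/Q)$. Averaging over $i$ gives

$$\gamma\le\mathbb E[YS]+O(1/Q).\tag{6}$$

*Stopping after the large wave.* Now $\mathsf{OPT}\ge QB_\ell p_\ell$, and the same three sources again contribute an $O(1/Q)$ fraction. Each lost item sells at most $B_\ell$ units.

A pair also sells at most $3B_\ell/2$ units in this wave in expectation. Indeed, if its first group buys $u\le B_\ell$ units, the second buys at most $B_\ell-u/2$ on average. We apply this better bound, which saves $B_\ell/2$, to pairs whose members were both lost in part (a).

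Condition on the history through part (a). The expected number of such pairs is $(Q/2)(S^2-O(1/Q))$. Independently of the pairing, $i^*$ is not lost with probability $Y$, and otherwise the wave sells nothing. Therefore

$$\gamma\le\mathbb E\big[Y(S-S^2/4)+\Delta\big]+O(1/Q).\tag{7}$$

For the same reason, the conditional expectation $\bar\Delta$ of $\Delta$ given this history lies in $[0,Y]$.

*Combining the bounds.* Take $2/3$ of (6) and $1/3$ of (7). Use $S^2\ge S-1/4$ and substitute $S=(1-Y)-(X-Y)-\Delta$. This yields

$$\gamma\le\mathbb E\left[\frac{15}{16}Y-\frac{11}{12}Y^2+\Big(\frac13-\frac{11}{12}Y\Big)\bar\Delta\right]-\frac{11}{12}\,\mathbb E[Y(X-Y)]+O(1/Q).$$

The first integrand is affine in $\bar\Delta$. At $\bar\Delta=0$, its maximum is $675/2816$. At $\bar\Delta=Y$, it equals $\frac{61}{48}Y-\frac{11}6Y^2<0.221$. It is therefore always at most $675/2816$.

Average over $\ell$ with weights proportional to $1/\ell$, and apply Lemma 6 with $\mu(y)=-11y/12$. Letting $L,Q\to\infty$ completes the proof. □

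**Remark 1.** A ratio of $1/8$ is achievable in the profile model. Protect each item entirely with independent probability $1/2$, and recommend greedily among the others. Every request for a protected item is served, which earns at least half of the LP's primary revenue in expectation.

Let $Z'$ be the LP's add-on revenue from protected primary items to unprotected add-ons. Its expectation is a quarter of the LP's add-on revenue. The part of $Z'$ on items that sell out is at most the algorithm's revenue from those items. By substitutability and greediness, the remaining part is at most the algorithm's add-on revenue in expectation. Unprotected items thus earn at least $\mathbb EZ'/2$.

## 8. Conclusions and Future Directions

Correlating fixed protection levels does not improve their worst-case ratio. Protection in expectation is strictly stronger when single-unit items are allowed, whereas ordinary quotas reach $1/4$ as soon as every item has two units. Two questions remain.

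1. The instance in Section 5 uses a very large catalog and general display constraints. What is the optimal fixed-level ratio for unconstrained multinomial logit choice, or for a single display slot?
2. Where in $[1/8,\,675/2816]$ does the optimal ratio of the profile model lie?

## Appendix A. Omitted Proofs

**Proof of Lemma 1.** (i) With $\phi(c)=\min\{c,m\}$, the derivative is $\mathbb E[\phi(\Pi(\lambda)+1)-\phi(\Pi(\lambda))]$. It lies in $[0,1]$ and is nonincreasing in $\lambda$, because $\phi$ is concave.

(ii) Concavity follows from (i) by conditioning on $\zeta$. The Lipschitz property follows from

$$g_b(x,y)=\frac1b\sum_{c=1}^b\Big(\frac{bx}{1+bx}\Big)^c\min\big\{1,\,(b(1-y)-c+1)^+\big\}.\tag{8}$$

(iii) We have $g_b(\alpha)=\mathbb E\min\{\bar P_b,1-\alpha\}$, where, given $\zeta$, $\bar P_b$ is the mean of $b$ independent Poisson variables with mean $\alpha\zeta$. Since $\mathbb E\bar P_b=\alpha$, we get $g_b(\alpha)\le\alpha$. The mean of $b+1$ variables is the average of their leave-one-out means, so Jensen's inequality gives $g_{b+1}(\alpha)\ge g_b(\alpha)$. □

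**Proof of Corollary 1.** By (8), $g_1(\alpha)=\alpha(1-\alpha)/(1+\alpha)$. Its maximum is $3-2\sqrt2$, attained at $\alpha=\sqrt2-1$.

For $b=2$, put $\kappa=2\alpha$. If $\kappa\ge1$, then $g_2(\alpha)=\kappa(2-\kappa)/(2+2\kappa)\le1/4$. If $\kappa\le1$, then

$$\frac14-g_2(\alpha)=\frac{(1-\kappa)^2(1+2\kappa)}{4(1+\kappa)^2}\ge0.$$

Equality holds at $\kappa=1$. Next, $g_3(1/2)=(0.6+0.18)/3=0.26$.

Finally, by Lemma 1(iii) and the law of large numbers, $g_b(\alpha)$ increases to $\mathbb E\min\{\alpha\zeta,1-\alpha\}=\alpha(1-e^{-(1-\alpha)/\alpha})$. Exchanging the suprema over $b$ and $\alpha$ gives the limit. □

## References

[1] Alon N, Bollobás B, Gyárfás A, Lehel J, Scott A (2007) Maximum directed cuts in acyclic digraphs. *J. Graph Theory* 55(1):1–13.

[2] Ball MO, Queyranne M (2009) Toward robust revenue management: Competitive analysis of online booking. *Oper. Res.* 57(4):950–963.

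[3] Barbour AD, Hall P (1984) On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95(3):473–480.

[4] Chen X, Ma W, Simchi-Levi D, Xin L (2024) Assortment planning for recommendations at checkout under inventory constraints. *Math. Oper. Res.* 49(1):297–325.

[5] Devanur NR, Jain K (2012) Online matching with concave returns. *Proc. 44th ACM Sympos. Theory Comput.*, 137–144.

[6] Feng Y, Niazadeh R, Saberi A (2024) Near-optimal Bayesian online assortment of reusable resources. *Oper. Res.* 72(5). arXiv:2512.06997.

[7] Golrezaei N, Nazerzadeh H, Rusmevichientong P (2014) Real-time optimization of personalized assortments. *Management Sci.* 60(6):1532–1551.

[8] Goyal V, Iyengar G, Udwani R (2025) Asymptotically optimal competitive ratio for online allocation of reusable resources. *Oper. Res.* 73(4).

[9] Joag-Dev K, Proschan F (1983) Negative association of random variables with applications. *Ann. Statist.* 11(1):286–295.

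[10] Kalyanasundaram B, Pruhs KR (2000) An optimal deterministic algorithm for online b-matching. *Theoret. Comput. Sci.* 233(1):319–325.

[11] Kapralov M, Post I, Vondrák J (2013) Online submodular welfare maximization: Greedy is optimal. *Proc. 24th ACM-SIAM Sympos. Discrete Algorithms*. arXiv:1204.1025.

[12] Karp RM, Vazirani UV, Vazirani VV (1990) An optimal algorithm for on-line bipartite matching. *Proc. 22nd ACM Sympos. Theory Comput.*, 352–358.

[13] Ma W, Simchi-Levi D (2020) Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios. *Oper. Res.* 68(6):1787–1803.

[14] Trotter WT, Winkler P (1998) Ramsey theory and sequences of random variables. *Combin. Probab. Comput.* 7(2):221–238.
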